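# Four-Layer Sum-Product Networks of Unknown Structure Are Learnable in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a tractable model under constraints presupposes that a suitable model can be found from data. For sum-product networks (SPNs), this includes finding the graph, which is normally done by heuristics. We prove that SPNs with four layers (sum, product, sum, product) can be learnt from independent samples when nothing about the graph is known. With $n$ Boolean variables and sums of fan-in at most $k$, total variation error $\varepsilon$ is reached in time $\exp(\log^{O(1)}(nk/\varepsilon))$. Each product node may split the variables in its own way. No separation, rank or faithfulness condition is assumed. The output is a sum-of-squares circuit with exact marginals. Conditional, interventional, independence and logical constraints that hold in the target can then be imposed exactly, whenever they are jointly expressed by one directed graph with local rules.

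## 1 Introduction

Papantonis and Belle [24] ask whether, and how, a tractable probabilistic model can be learnt so that it honours declared constraints. They translate several kinds of constraint into polynomial equations on the parameters of an SPN, and pass these to a local optimiser. The graph has to come from elsewhere, and nothing guarantees that the result is close to the distribution of the data.

The main obstacle is the learning problem itself. Given an accurate model with tractable marginals, their constraints are easy to enforce, as we show in Section 5.

Structure learning becomes a real difficulty at four layers. A two-layer SPN is a naive Bayes mixture, which has no scopes to discover. A four-layer SPN is a mixture in which each component partitions the variables into independent blocks, and each block is itself a naive Bayes mixture. To find a component's blocks, one would like to isolate its samples. To isolate its samples, one needs to know its blocks. The components may overlap heavily, and the graph need not be identifiable.

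We show that this class is nevertheless learnable in quasi-polynomial time. The algorithm does not try to recover the true blocks. It finds partitions that sever only a polylogarithmic amount of dependence, and repairs the damage by a low-degree expansion.

Section 2 reviews earlier work and Section 3 collects background. Section 4 proves the main theorem, Section 5 applies it to constraints, and Section 6 extends it to contaminated data. We close with a discussion.

## 2 Related work and Context

SPNs were introduced in [25]. Structure learners such as LearnSPN [14] alternate clustering with independence tests, and have no worst-case accuracy guarantee. Particular independence assumptions can be wired into the graph by hand [8]. Sample complexity bounds are known [1, 17], but for non-deterministic circuits they do not come with efficient algorithms.

For two layers, Feldman, O'Donnell and Servedio [12] obtain time $(n/\varepsilon)^{O(k^3)}$, and Chen and Moitra [7] obtain $O_k((n/\varepsilon)^{O(k^2)})$. Faster identification is possible under separation [15]. Mixtures of graphical models with unknown graphs have been learnt under rank conditions [2]. The algebraic analogue of our problem is the reconstruction of multilinear depth-four circuits from exact evaluations, which has been solved in quasi-polynomial time for constant top fan-in [4]. We know of no earlier subexponential algorithm for our class.

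Several of our tools have precedents.

- Low-degree approximation around coarse centres underlies quasi-polynomial algorithms for Gaussian mixtures [6, 10, 13].
- Maintaining a cover of product vectors one site at a time is used for quantum product states in [3].
- Sums of squares are an established circuit class [21], and have been fitted to Gaussian mixtures [26]. Our fitting step is the greedy likelihood method of [18].
- We also use spreading metrics [11], clustering by random shifts [22], Scheffé sets [9] and the halving algorithm [20].

Our main contribution is the method for discovering scopes in Sections 4.3–4.5. It converts the dependence inside one unknown mixture component into edge weights. The weight that it places between that component's true blocks is small, even if the other components are arbitrary.

## 3 Background

### 3.1 SPNs

A *block mixture* on $\{0,1\}^n$ is a distribution $P=\bigotimes_b P_b$. The *blocks* $b$ partition $[n]$, and each $P_b$ is a mixture of product distributions, called its *components*. A *four-layer SPN of fan-in $k$* is a mixture of at most $k$ block mixtures, each with its own blocks and with at most $k$ components per block.

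The partitions $\mathcal P$ built by the algorithm have *cells* $C$, which need not align with the blocks. We write $P_C$ for a marginal, and $I(A;B\mid Z)$ for conditional mutual information between sets of variables.

We count arithmetic operations on real numbers. When a subroutine succeeds "with high probability", its failure probability can be reduced to $\beta$ at a cost polynomial in $\log(1/\beta)$.

### 3.2 Hellinger distance

Let $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$. We use the following standard facts.

- $h^2$ is jointly convex, subadditive over products, non-increasing under channels, and at most $2\,\mathrm{TV}$.
- $\langle\sqrt P,\sqrt Q\rangle=1-h^2/2\ge e^{-\mathrm{KL}(P\|Q)/2}$, and $\sum\min(P,Q)\ge\frac12\langle\sqrt P,\sqrt Q\rangle^2$.
- If $P\le KQ$, then $\mathrm{KL}(P\|Q)=O(1+\log K)\,h^2(P,Q)$.

Let $\mathrm{dist}(Q,\mathcal P)$ be the Hellinger distance from $Q$ to the nearest distribution under which the cells of $\mathcal P$ are independent. For a block mixture, put
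$$\mathrm{cut}(P,\mathcal P)=\sum_b \mathrm{dist}(P_b,\mathcal P)^2,\qquad \mathrm{load}(P,C)=\mathrm{cut}(P_C,\text{singletons}).$$
The cut measures dependence between cells, and the load measures dependence inside a cell. We call $\mathcal P$ *$R$-good* for $P$ if its cut and all its loads are at most $R$.

**Lemma 1.** Let $P,Q$ be distributions on a finite product space with ordered factors. For $x$ in both supports, let $S(x)=\sum_t h^2\big(P(\cdot\mid x_{<t}),Q(\cdot\mid x_{<t})\big)$, comparing the conditional laws of the $t$-th factor.

(a) $\sum_x\sqrt{P(x)Q(x)}\,S(x)\le h^2(P,Q)$.

(b) $P\big(Q\ge P/K\text{ and }S>\log K+2\log(1/\delta)\big)\le\delta$.

(c) If $\mathrm{dist}(Q,\mathcal P)\le1$, then some $y$ in the support of $Q$ satisfies $h\big(Q,\bigotimes_C Q(x_C\mid y_{<C})\big)\le3\,\mathrm{dist}(Q,\mathcal P)$.

**Proof.** Since $1-h^2/2\le e^{-h^2/2}$, summing out the factors from last to first gives $\sum\sqrt{PQ}\,e^{S/2}\le1$. Part (a) follows from $e^{S/2}\ge1+S/2$. On the event in (b), $P\le\delta\sqrt{PQ}\,e^{S/2}$. For (c), let $P$ be the nearest product over cells. By (a), some $y$ has $S(y)\le2h^2(P,Q)$. Now use subadditivity and the triangle inequality. ∎

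For $\Lambda\ge1$, we say that $\mu$ *$\Lambda$-covers $P$ down to $\delta_0$* if
$$\sum_x\big(P(x)-\delta^{-\Lambda}\mu(x)\big)_+\le\delta\qquad\text{for all }\delta\in[\delta_0,1/2].$$
Covering passes to marginals, and has two further consequences.

- **(C1)** For such $\delta$, the sum $S$ for $(P,\mu)$ is $O(\Lambda\log(1/\delta))$ except with $P$-probability $3\delta$. Indeed, $P(P>2\delta^{-\Lambda}\mu)\le2\delta$, and Lemma 1(b) applies.
- **(C2)** If a unit vector $\phi\ge0$ has $\langle\phi,\sqrt P\rangle\ge\beta\ge2\sqrt{\delta_0}$, then $\langle\phi,\sqrt\mu\rangle\ge(\beta/2)^{\Lambda+1}$. To see this, take $\delta=\beta^2/4$.

**Lemma 2.** Let $A$ contain each cell of $\mathcal P$ independently with probability $p\in[1/4,3/4]$. Then $\mathrm{cut}(P,\mathcal P)=O(\mathbb E\,I(A;\bar A))$.

**Proof.** Both sides add over blocks, so consider one block. Let $\psi=\sqrt{P_b}$, and let $\rho_A$ be its reduced density matrix on $A$. Harrow and Montanaro [16] prove the following, with absolute constants. If the largest squared inner product of a unit vector $\psi$ with a unit product vector is $1-\epsilon$, then $\mathbb E(1-\operatorname{tr}\rho_A^2)=\Theta(\epsilon)$ for $p=1/2$. Here the best product vector can be taken nonnegative, so $\mathrm{dist}^2\le2\epsilon$.

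The operators that swap one cell between two copies of $\psi$ commute. Hence $\operatorname{tr}\rho_A^2=\sum_Tq_T(-1)^{|A\cap T|}$ for some distribution $q$ on sets of cells. Its mean is $\sum_Tq_T(1-2p)^{|T|}$, so passing from $1/2$ to $p$ reduces $\mathbb E(1-\operatorname{tr}\rho_A^2)$ by at most a factor of two. Finally,
$$\operatorname{tr}\rho_A^2\ge\langle\psi,\sqrt{P_{b\cap A}\otimes P_{b\setminus A}}\rangle^4\ge1-2I(A;\bar A).\qquad∎$$

### 3.3 Low-degree functions

A function on a product probability space has *degree* at most $D$ if it is a sum of functions of at most $D$ coordinates. We need two facts about the uniform cube [19, 23]. Hypercontractivity states that $\|g\|_q^2\le\sum_T(q-1)^{|T|}\hat g(T)^2$ for $q\ge2$. Håstad's switching lemma implies that a CNF of width $w$ is within $\delta$, in $L^2$, of a function of degree $O(w\log(1/\delta))$.

## 4 Main Results

**Theorem 3.** There is an algorithm that, given $k$, $\varepsilon$ and independent samples from a four-layer SPN $p$ of fan-in $k$ on $\{0,1\}^n$, runs in time $\exp(\log^{O(1)}(2nk/\varepsilon))$. With probability at least $0.9$ it outputs a distribution $\nu$ with $\mathrm{TV}(p,\nu)\le\varepsilon$. The output is a sum of squares, given as a decomposable four-layer circuit with real weights, so all its marginals can be computed exactly.

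The algorithm adds one variable at a time and alternates between two steps. From a good partition it obtains a covering model (Section 4.2). From a covering model it obtains a good partition (Sections 4.3–4.5). The covering parameter produced by the first step does not depend on how good the partition was, so errors do not accumulate.

### 4.1 Posteriors have low degree

Both steps rest on one analytic fact about naive Bayes mixtures.

**Lemma 4.** On a finite product probability space with $n$ coordinates, let $f_c=\prod_if_{c,i}$ for $c\in[k]$. Suppose that all factors are nonnegative with mean one, and that $f_1\equiv1$. Let $U=\sum a_cf_c$ and $U'=\sum a'_cf_c$, where $0\le a'_c\le a_c\le1$ and $a'_1\ge\zeta$. Then $F=\sqrt{U'/U}$ is within $\delta$, in $L^2$, of a function of degree $\ell^{O(1)}$, where $\ell=\log(4nk/(\zeta\delta))$.

**Proof.** Deleting a term $c>1$ from both sums changes $F^2$ by at most $\min(1,f_c/\zeta)\le\sqrt{f_c/\zeta}$. We may therefore delete all terms with $\mathbb E\sqrt{f_c}\le e^{-C\ell}$, for a large constant $C$. The remaining terms satisfy $\sum_i\mathbb E(\sqrt{f_{c,i}}-1)^2=O(\ell)$.

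*Reduction to the cube.* Let $\gamma$ be a small constant divided by $\ell$. Draw $x$, and form $x'$ by resampling each coordinate with probability $\gamma^2$. For $\sigma\in\{\pm1\}^n$, let $x^\sigma$ take each coordinate from $x$ or $x'$ according to $\sigma$, and put $G(\sigma)=F(x^\sigma)$.

An orthogonal component of $F$ of degree $j$ contributes its squared norm times $(1-\gamma^2/2+\rho\gamma^2/2)^j$ to the expected $\rho$-noise stability of $G$. Its weight is thus spread over the degrees of $G$ as $\mathrm{Bin}(j,\gamma^2/2)$. So the weight of $F$ above degree $8D/\gamma^2$ is at most twice the expected weight of $G$ above degree $D$. Since $0\le G\le1$, it suffices to approximate $G$ outside an event of probability $\delta^2/100$.

Write $f_c(x^\sigma)=b_c\prod_i(1+\beta_{c,i}\sigma_i)$ with $|\beta_{c,i}|\le1$. The $\beta_{c,i}$ are independent over $i$. Also $\mathbb Eb_c=1$ and $\mathbb E\beta_{c,i}^2=O(\gamma^2)\,\mathbb E(\sqrt{f_{c,i}}-1)^2$. By the Markov and Chernoff bounds, we may assume for all $c$ that
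$$b_c\le e^{O(\ell)},\qquad \sum_i\min(1,\beta_{c,i}^2/\gamma^2)=O(\ell).$$
Write $f_c=J_c(1+\epsilon_c)$, where $J_c$ collects $b_c$ and the $O(\ell)$ factors with $|\beta_{c,i}|>\gamma$. The other factors have $\sum_i\beta_{c,i}^2=O(\gamma^2\ell)$.

Let $r$ be a large multiple of $\ell$. For small enough $\gamma$, hypercontractivity gives $\|\epsilon_c\|_{2r}\le1/16$. It also shows that truncating $\epsilon_c$ at degree $t$ costs at most $2^{-t}$ in $L^{2r}$.

*Taylor expansion.* Put $U_0=\sum a_cJ_c$ and $U=U_0(1+\xi)$, and define $U_0',\xi'$ likewise. Then $\zeta\le U_0'\le U_0$, and $|\xi|,|\xi'|\le m:=\max_c|\epsilon_c|$. In
$$G=\sqrt{U_0'/U_0}\,(1+\xi')^{1/2}(1+\xi)^{-1/2},$$
replace the last two factors by their Taylor polynomial of total degree $r$. Where $m\le1/2$, the error is $O(r2^{-r})$. The region $m>1/2$ contributes at most $O(r^4)\,\mathbb E(2m)^{2r}\le O(r^4)k8^{-2r}$ to the squared error. It remains to approximate $O(r^2)$ terms of the form
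$$\Big[U_0^{-1/2-j}\,U_0'^{\,-1/2-j'}\Big]\cdot\Big[U_0'\,(U-U_0)^j(U'-U_0')^{j'}\Big],\qquad j+j'\le r.$$

The first bracket is at most $\zeta^{-r-1}$. In the second, truncate each $\epsilon_c$ and apply Hölder's inequality. This replaces it, to error $e^{-C\ell^2}$ for any desired $C$, by a polynomial of degree $\ell^{O(1)}$ and supremum $\exp(\ell^{O(1)})$.

For the first bracket, use $u^{-p}=\Gamma(p)^{-1}\int_0^\infty s^{p-1}e^{-su}\,ds$. The bracket becomes a positive mixture, of mass at most $\zeta^{-r-1}$, of functions $\prod_{c>1}\exp(-(sa_c+s'a'_c)J_c)$. Each factor takes values in $[0,1]$ and depends on $O(\ell)$ bits, so it is an average of Boolean functions of those bits. The product is therefore an average of CNFs of width $O(\ell)$. The switching lemma approximates it in degree $\ell^{O(1)}$, accurately enough to offset the supremum above. ∎

**Corollary 5.** Let $Q=\sum_{c\le k}w_cQ_c$ be a mixture of product distributions. For some $D=\log^{O(1)}(4nk/\delta)$, the vector $\sqrt Q$ is within $\delta$ of a combination of at most $e^D$ unit product vectors, with coefficients in $[-1,1]$. Each of them differs from some $\sqrt{Q_c}$ in at most $D$ factors.

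**Proof.** Discard the weights below $\delta^2/(4k)$. Then $\sqrt Q=\sum_c\sqrt{w_cQ_c}\,\sqrt{w_cQ_c/Q}$. Apply Lemma 4 to the last factor, under the measure $Q_c$, and expand in an orthonormal product basis. ∎

### 4.2 From a good partition to a covering model

Every vector in this subsection is a combination of tensor products over the cells of one partition. Each factor is in turn a combination of product vectors. The square of such a vector is a decomposable four-layer circuit. We can therefore compute inner products and orthonormal bases, and can marginalise and sample squares.

**Lemma 6.** Take subspaces of total dimension $N$. Let $\mathcal V$ be the convex hull of the distributions $u^2$, where $u$ is a unit vector in one of them. For $\gamma\le1$, from samples of any $\mu$ and in time $\mathrm{poly}(N/\gamma)$ times the cost of evaluation, we find with high probability $\nu\in\mathcal V$ such that:

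(a) $\mathbb E_\mu[\nu'/\nu]\le1+\gamma$ for all $\nu'\in\mathcal V$, where $0/0=0$;

(b) if $\mu$ $\Lambda$-covers $P$ down to $\delta/2$, and $\sqrt P$ is within $\delta/10$ of one of the subspaces, then $\nu$ $O(\Lambda)$-covers $P$ down to $\delta$.

**Proof.** Let $\lambda$ be the average of the squares of all basis vectors, so that $\nu'\le N\lambda$ for all $\nu'\in\mathcal V$. Maintain $\nu=(1-\gamma/4)\sigma+(\gamma/4)\lambda$ with $\sigma\in\mathcal V$.

On each subspace, $u\mapsto\mathbb E_\mu[u^2/\nu]$ is a quadratic form with integrand at most $4N/\gamma$. By estimating its top eigenvalue, we either certify (a) or find a unit $u$ of value at least $1+\gamma/2$. In the latter case, move $\sigma$ towards $u^2$. The potential $\mathbb E_\mu[1_{\lambda>0}\log(\nu/\lambda)]$ has derivative at least $\gamma/8$ in that direction, and second derivative $O(N^2/\gamma^2)$. Its range has length at most $\log(4N/\gamma)$, so polynomially many steps suffice.

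For (b), take a unit $u$ in the subspace within $\delta/5$ of $\sqrt P$, and let $\delta'\in[\delta,1/2]$. Then $P(u^2<P/4)\le4\|u-\sqrt P\|^2\le\delta'/4$. By (a) and covering,
$$P(u^2>K\nu)\le\delta'/2+(\delta'/2)^{-\Lambda}\,2/K.$$
Choose $K=\delta'^{-O(\Lambda)}$ to make this at most $3\delta'/4$. Outside both events, $P\le4K\nu$. ∎

**Lemma 7.** Let $u_t,r_t$, for $t\le n$, be unit vectors with $\sum\|u_t-r_t\|^2\le R$. For some $D=O(R+\log(2/\delta))$, the vector $\bigotimes u_t$ is within $\delta$ of a combination of at most $(2n+1)^D$ vectors, with coefficients in $[-1,1]$. Each arises from $\bigotimes r_t$ by replacing at most $D$ factors $r_t$ by $u_t$.

**Proof.** Split each $u_t$ into its parts parallel and orthogonal to $r_t$, and expand. The terms are orthogonal. Weighted by squared norm, the number of orthogonal parts is a sum of independent Bernoulli variables, with mean at most $R$. Discard the terms with more than $D$ of them. In the others, write each orthogonal part as $u_t-\langle u_t,r_t\rangle r_t$. ∎

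**Lemma 8.** Suppose each cell $C$ has a given subspace $W_C$ of dimension at most $N$. Given $\alpha,\delta,D$ and samples of any $\mu$, we can compute a subspace $W\subseteq\bigotimes W_C$ in time $(2nN)^{O(D+\log(2n/(\alpha\delta)))}$, times the cost of operations on the $W_C$, with the following property.

Let $\phi=\bigotimes\phi_C\ge0$ have unit factors and satisfy $\langle\phi,\sqrt\mu\rangle\ge\alpha$. Let $\phi'$ arise from $\phi$ by replacing at most $D$ factors by other unit vectors. Suppose all factors of both lie within $\alpha^2\delta/(1000n)$ of their subspaces. Then, with high probability, $\phi'$ is within $\delta$ of $W$.

**Proof.** Process the cells in order. We maintain a subspace within $\alpha^2/100$ of the corresponding prefix of $\phi$. Tensor it with the next $W_C$, and apply Lemma 6 with $\gamma=1$ to the marginal of $\mu$, obtaining $\nu$.

Let $\sqrt Q$ be the extended prefix of $\phi$. The tensored space contains a unit $u$ within $\alpha^2/25$ of $\sqrt Q$. The measure $\min(Q,\mu)$ has mass at least $\alpha^2/2$. Under it, each of the following events has mass at most $\alpha^2/16$:

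- $u^2<Q/4$;
- $u^2>32\nu/\alpha^2$;
- the event of Lemma 1(b) for $(Q,\nu)$, with $K=128/\alpha^2$ and failure probability $\alpha^2/16$.

So, with probability at least $\alpha^2/4$, a sample $y\sim\mu$ satisfies
$$\sum_C\big\|\phi_C-\sqrt{\nu(\cdot\mid y_{<C})}\big\|^2=O(\log(2/\alpha)).$$

Draw enough samples to include such a $y$. For each sample, let $r_C$ be the normalised projection of $\sqrt{\nu(\cdot\mid y_{<C})}$ onto $W_C$, with the projection estimated to error $1/n$. This is possible because, for a distribution $\rho$ and a unit $v$, the inner product $\langle\sqrt\rho,v\rangle=\mathbb E_\rho[v/\sqrt\rho]$ is the mean of a variable of variance at most one.

The new subspace is spanned by the tensors in $\bigotimes W_C$ that agree with some $\bigotimes r_C$ outside $O(D+\log(2/(\alpha\delta)))$ cells. Apply Lemma 7 to the normalised projections of the factors. This restores the invariant, and at the last cell it also approximates $\phi'$. The old subspace is discarded, so sizes do not grow. ∎

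We next express a block mixture through vectors of this kind.

**Lemma 9.** Let $Q$ be a block mixture with at most $k$ components per block and $\mathrm{cut}(Q,\mathcal P)\le R$. For some $D=(R+\log(4nk/\delta))^{O(1)}$, the vector $\sqrt Q$ is within $\delta$ of a combination of at most $e^D$ vectors, with coefficients in $[-1,1]$. Each arises as follows.

1. At most $D$ blocks are *exceptional*. For these, $Q_b'$ is a component of $Q_b$.
2. For the others, $Q'_b$ is a product over cells of mixtures of the restricted components, and $h(Q_b,Q'_b)\le\min(1/2,3\,\mathrm{dist}(Q_b,\mathcal P))$.
3. In $\bigotimes\sqrt{Q'_b}$, the factors of at most $D$ variables in exceptional blocks are replaced by other unit vectors.

**Proof.** At most $36R$ blocks have distance above $1/6$. Make these exceptional. For the rest, define $Q'_b$ by Lemma 1(c), and apply Lemma 7 with $u_b=\sqrt{Q_b}$ and $r_b=\sqrt{Q'_b}$. Each resulting term has $O(R+\log(2/\delta))$ factors $\sqrt{Q_b}$. Expand these by Corollary 5, with accuracy $\delta$ divided by $4n$ times the number of terms. ∎

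**Theorem 10.** Let $P$ be a block mixture whose component weights are at least $\zeta$. Let $\mathcal P$ be a given $R$-good partition, and put $M=R+\Lambda+\log(4n/(\zeta\delta))$. Suppose that $\mu$ $\Lambda$-covers $P$ down to $\exp(-M^{C})$, for a suitable absolute constant $C$. From samples of $\mu$, in time $\exp(M^{O(1)})$, we find with high probability a subspace within $\delta$ of $\sqrt P$.

**Proof.** The algorithm uses Lemma 8 twice. It first works inside each cell, with single variables as factors and $\mathbb R^2$ as their subspaces, to obtain $W_C$. It then works across the cells.

Expand $\sqrt P$ by Lemma 9. Each term is a product over cells, and differs in at most $D$ factors from some $\phi=\bigotimes\sqrt{Q'_b}$. Exceptional blocks have $\langle\sqrt{Q'_b},\sqrt{P_b}\rangle\ge\sqrt\zeta$. For the others, this inner product is at least $e^{-h^2(P_b,Q_b')}$. Hence $\langle\phi,\sqrt P\rangle\ge\zeta^{D}e^{-9R}$, and (C2) gives $\langle\phi,\sqrt\mu\rangle\ge\exp(-M^{O(1)})$. By Lemma 8, it suffices that each factor of $\phi$, and of the term, lies within some $\delta_1=\exp(-M^{O(1)})$ of $W_C$.

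Such a factor is a product vector on the exceptional blocks, tensored with the square root of a block mixture. By the triangle inequality, that block mixture has cut at most $2\,\mathrm{load}(P,C)+18R\le20R$ with respect to singletons. Expand it by Lemma 9, to accuracy $\delta_1/2$.

Each new term differs in $M^{O(1)}$ variables from a nonnegative product vector $\sqrt{Q''}$. In $M^{O(1)}$ blocks, $Q''$ is a restricted component of $P_b$. In the others, its distances from $P_{b\cap C}$ are at most one, and their squares sum to $O(R)$. As before, $\langle\sqrt{Q''},\sqrt{\mu_C}\rangle\ge\exp(-M^{O(1)})$. The first use of Lemma 8 therefore approximates every such term to any required accuracy $\exp(-M^{O(1)})$. A union bound over the terms finishes the proof. ∎

### 4.3 From dependence to edge weights

From now on, $L\ge C_0\log(2n)$ for a large constant $C_0$, and $\zeta=e^{-L}$. We write $a\lesssim b$ for $a\le L^{O(1)}b$, with an absolute exponent. A quantity is *negligible* if it is at most $(nL)^{O(1)}\zeta$.

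We fix a *regular* block mixture $P$. This means that its component weights are at least $\zeta$, and all its Bernoulli parameters lie in $[\zeta,1-\zeta]$. Information quantities refer to $P$.

A *probe* $\Pi$ is a sequence of triples $(Z_s,A_s,B_s)$ of sets of variables. The sets in a triple are disjoint, and $Z_s\cup A_s\cup B_s\subseteq Z_{s+1}$. Its *value* is $\mathrm{val}(\Pi)=\sum_sI(A_s;B_s\mid Z_s)$. A few probes account for all threshold cuts of a function.

**Lemma 11.** Given $f:[n]\to\mathbb R$ with range of length at most two, we can compute $O(L^3)$ probes $\Pi$ and numbers $\ell_\Pi>0$ such that $|f(i)-f(j)|\ge\ell_\Pi-\zeta$ on every $A_s\times B_s$ of $\Pi$, and
$$\mathcal I(f):=\int I(\{f\le\tau\};\{f>\tau\})\,d\tau\le2\sum_\Pi\ell_\Pi\,\mathrm{val}(\Pi)+n\zeta.$$

**Proof.** Subdivide the range dyadically down to length at most $\zeta$, and round $f$ to the midpoints of the finest intervals. This accounts for the terms in $\zeta$.

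For an order $\pi$, let $\Phi(\pi)=\sum_if(i)H(X_i\mid\text{predecessors of }i)$. The chain rule gives $\mathcal I(f)=\Phi(\text{decreasing})-\Phi(\text{increasing})$. Suppose that a segment $U$ is immediately followed by a segment $V$, and that $Z$ is everything before them. Exchanging $U$ and $V$ increases $\Phi$ by
$$\sum_{i\in U,\,j\in V}(f(j)-f(i))\,I(i;j\mid Z,U_{<i},V_{<j}).$$

Reverse the increasing order in $O(L)$ stages, from coarse to fine. Each stage exchanges the two halves $U,V$ of every dyadic interval of one length. Divide the halves into consecutive shells $U_a,V_{a'}$, where shell $a$ lies at distance in $[2^{-a},2^{1-a})$ from the midpoint. On $U_a\times V_{a'}$, the difference $f(j)-f(i)$ lies between $\ell=2^{-a}+2^{-a'}$ and $2\ell$. The information terms there sum to $I(U_a;V_{a'}\mid Z,\text{earlier shells of }U\text{ and of }V)$. For a fixed stage and fixed $a,a'$, these triples form a probe. ∎

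We now assign the value of a probe to pairs of variables. Choose $\rho\in[\zeta,1-\zeta]$ with density proportional to $1/(\rho(1-\rho))$. Let the *mask* $m$ contain each variable independently with probability $\rho$. For a distribution $Q$, a point $x$ and $i\in A_s$, define the unit vector
$$\Psi_i^Q(x,m)=\sqrt{Q\big(X_i=\cdot\mid x_{Z_s},\,x_{A_s\cap[i-1]},\,x_{B_s\cap m}\big)}\in\mathbb R^2.$$
For $j\in B_s$, put
$$w^Q_{ij}(x)=\mathbb E_{\rho,m}\Big\|\mathbb E[\Psi^Q_i\mid\rho,m_{\le j}]-\mathbb E[\Psi^Q_i\mid\rho,m_{<j}]\Big\|^2,$$
with $x$ held fixed. All other pairs have weight zero. Row $i$ sums to $\mathbb E_\rho\operatorname{Var}_m\Psi_i^Q\le1$. Let $\bar w=\mathbb E_{x\sim P}w^P(x)$, and write $|w|$ for total weight.

The law of the mask does not depend on $Q$. This is what makes the weights stable.

**Lemma 12.** For every probe:

(a) $\sum_e\big(\sqrt{w^Q_e(x)}-\sqrt{w^{Q'}_e(x)}\big)^2\le\mathbb E_mS_m(x)$, where $S_m$ is the sum of Lemma 1 for $(Q,Q')$, in an order determined by $m$.

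(b) $w^P(x)=\sum_bw^{P_b}(x_b)$, where the $b$-th term is supported on $b\times b$. Its total weight is at most $\kappa=O(L)$ except with negligible probability.

(c) For $i\in A_s$, $I(i;B_s\mid Z_s,A_s\cap[i-1])\lesssim\sum_j\bar w_{ij}+\text{negligible}$.

**Proof.** (a) Martingale increments are orthogonal, so the left side is at most $\mathbb E_m\sum_i\|\Psi_i^Q-\Psi_i^{Q'}\|^2$. These terms all occur in $S$ for the order $Z_1,\ B_1\cap m,\ A_1$, the rest of $Z_2$, $B_2\cap m,\ A_2$, and so on.

(b) The vector $\Psi_i^P$ depends only on the values and mask bits in the block of $i$. A component of $P_b$ has zero edge weights and is at most $P_b/\zeta$. Apply (a) and Lemma 1(b), with $x$ drawn from that component. To average over $m$, note that $S_m\le2n$. A bound on $S_m$ that fails with probability $\delta/(2n)$ for each $m$ therefore gives the same bound, plus one, on $\mathbb E_mS_m$, failing with probability $\delta$.

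(c) Let $g(\rho)$ be the information in (c), with $B_s$ replaced by $B_s\cap m$ and averaged over $m$. Its derivative is the sum, over $j$, of the expected information gained by adding $j$ to the mask. All conditional probabilities are at least $\zeta$, so
$$\rho(1-\rho)g'(\rho)\le O(L)\,\rho(1-\rho)\sum_j\mathbb E\|\Psi_i^P(x,m\cup j)-\Psi_i^P(x,m\setminus j)\|^2=O(L)\,\mathbb E_x\sum_T|T|\,\|\hat\Psi_i^P(T)\|^2.$$
Here the Fourier expansion is in the $\rho$-biased mask bits.

Condition on the component that generates the block of $i$. The observations, with values in $\{0,1,\text{hidden}\}$, are then independent. Each entry of $\Psi_i^P$ has the form in Lemma 4, where the $f_c$ are likelihood ratios and $a_1'\ge\zeta^2$. So it is within $\zeta$ of a function of degree $L^{O(1)}$ in the observations. For fixed $x$, that function has no larger degree in $m$.

Hence $\rho(1-\rho)g'(\rho)\lesssim\mathbb E_x\operatorname{Var}_m\Psi_i^P+\text{negligible}$. Now integrate over $\rho$. The two omitted end intervals contribute at most $2n\zeta$. ∎

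### 4.4 Estimating the edge weights

In this subsection and the next, we have samples of some $\mu\ge(\zeta/4)P$. We also have a positive distribution $\nu$ with computable marginals, which $O(L)$-covers $P$ down to $\delta_*=\exp(-L^{C_1})$. Calls to $\nu$ count as single steps. We use a parameter $\Gamma=L^{C_2}$.

The order of the constants matters. The exponents hidden in $\lesssim$ depend on neither $C_1$ nor $C_2$. We fix $C_2$ in Theorem 15, and $C_1$ after that.

Suppose we hold an $R$-good partition $\mathcal P$ with $R\ge10\kappa\Gamma$. Put $\theta=\Gamma/R$. For nonnegative weight vectors, write $v\approx v'$ if
$$v(E)\le O(v'(E))+L^{O(1)}/\theta$$
for every set $E$ of pairs, and likewise with $v,v'$ exchanged. The exponent is again absolute.

**Lemma 13.** For any probe, in time $\exp((\Gamma L)^{O(1)})$, we can produce a list of vectors with $\log|\text{list}|\lesssim1$. Except with negligible probability, it contains some $v^*\approx\bar w$.

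**Proof.** Let $\check P$ be $P$ with each block conditioned on $|w^{P_b}|\le\kappa$. Define two laws for a random $\omega\in\{0,1\}^{[n]\times[n]}$.

- Under $P'$, draw $x\sim\check P$ and set the bits independently with probabilities $p_e=\theta w_e^P(x)$.
- Under $\mu'$, draw $x\sim\mu$ and use probabilities $q_e=\theta w^\nu_e(x)+1/(4n^2)$.

The law $P'$ is a product over the sets $b\times b$, and all other bits are zero. We can sample $\mu'$. For this, and in Lemma 14, we estimate the entries of $w^\nu(x)$ by sampling masks, to error $n^{-4}$ and with failure probability $\delta_*$. This affects only the constants below.

*Step 1: $\mu'$ covers $P'$.* By Lemma 12(a), (C1), and the averaging argument in Lemma 12(b),
$$\sum_e\big(\sqrt{w_e^\nu(x)}-\sqrt{w^P_e(x)}\big)^2\lesssim\log(1/\delta)\tag{1}$$
except with probability $\delta$, for $\Omega(n\delta_*)\le\delta\le1/2$.

The likelihood ratio of each bit is at most $4n^2$. For $s=1/\log(4n^2)$ and $0\le z\le4n^2$, we have $z^{1+s}-1-(1+s)(z-1)=O((\sqrt z-1)^2)$. Given $x$, the $s$-th moment of the total likelihood ratio is therefore at most $\exp(O(\sum_e(\sqrt{p_e}-\sqrt{q_e})^2))$. Markov's inequality and $\check P\le(8/\zeta)\mu$ now show that $\mu'$ $\Lambda'$-covers $P'$ down to $O(n\delta_*)$, with $\Lambda'\lesssim1$.

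*Step 2: the cells $C\times[n]$ are good for $P'$.* For $Q$ on a block, let $X(Q)$ be the law of $\omega$ when $x\sim Q$ and the bit probabilities are $w^Q_e(x)/2$. Compare the joint laws of $(x,\omega)$. Lemmas 12(a) and 1(a) give
$$h^2(X(P_b),X(Q))\le h^2(P_b,Q)+\sum_x\sqrt{P_b(x)Q(x)}\,\mathbb E_mS_m(x)\le2h^2(P_b,Q).\tag{2}$$
If $Q$ is a product over cells, so is $X(Q)$.

Let $X$ be $X(P_b)$ conditioned on having at most $N=O(L)$ ones, which is a negligible change. Up to a negligible change, $P'_b$ is obtained from $X$ by *thinning*, which keeps each one with probability $2\theta$.

Let $\eta=\mathrm{dist}(P_b,\mathcal P)^2$. We claim that $P'_b$ is within squared distance $\lesssim\theta\eta+\text{negligible}$ of a product over cells. If $\eta$ exceeds a small constant, the point mass at zero will do.

Otherwise, (2) and Lemma 1(c) give a product $Y$ of conditionals of $X$, with $h^2(X,Y)\le O(\eta)+\text{negligible}\le1/4$. Each factor of $Y$ has at most $N$ ones. Their total exceeds $N$ with probability at most $h^2(X,Y)\le1/4$. Restarting the count whenever it passes $N$ shows that it exceeds $2jN$ with probability at most $4^{-j}$. So both laws have $O(NL)$ ones, except with negligible probability. On such inputs, thinning is a mixture of the constant zero channel, with weight $1-O(\theta NL)$, and some other channel. Convexity of $h^2$ proves the claim.

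For the load of a cell $C$, let $Q$ be the nearest product distribution to $P_{b\cap C}$, tensored with $P_{b\setminus C}$. Then
$$h^2(P_b,Q)=O\big(\eta+\mathrm{dist}(P_{b\cap C},\text{singletons})^2\big).$$
The law $X(Q)$ has no ones in $C\times[n]$. By (2), $X(P_b)$ has a one there with probability at most $2h^2(P_b,Q)$. Thinning multiplies this bound by $O(\theta N)$, up to a negligible term.

Summing over blocks, the cut and all loads for $P'$ are $\lesssim\theta R+1\le2\Gamma$.

*Step 3: learn $P'$.* In each block, discard the outcomes with more than $O(L)$ ones and those of probability below $e^{-O(L^2)}$. This gives a block mixture $P''\le2P'$ whose components are point masses, with $h(P',P'')\le\zeta/100$. For large enough $C_1$, Theorem 10 applies to $P''$ and $\mu'$. Lemma 6(b) then yields $\nu'$ that $O(\Lambda')$-covers $P'$ down to $\zeta$. The running time depends on $\Gamma$, but $\Lambda'$ does not.

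*Step 4: read off the weights.* Order the pairs. Put $v_e(\omega)=\nu'(\omega_e=1\mid\omega_{<e})/\theta$, and define $\tilde v_e(\omega)$ in the same way from $P'$. By (C1), except with negligible probability over $\omega\sim P'$,
$$\sum_e\big(\sqrt{v_e(\omega)}-\sqrt{\tilde v_e(\omega)}\big)^2\lesssim1/\theta.$$

Since $\theta\kappa\le1/10$, a block has no ones with probability at least $0.9$, whatever $x$ is. When this happens, $\tilde v_e$ is within a factor $10/9$ of $\mathbb E_{\check P}w^P_e$ throughout the block. Between blocks, $\tilde v$ is always zero.

Take an odd number $J=O(L)$ of independent $\omega$'s. Except with negligible probability, every block is empty in a majority of them. Medians commute with square roots and are 1-Lipschitz in the maximum norm. So the entrywise median $v^*$ of the vectors $v(\omega)$ satisfies $v^*\approx\bar w$.

By Step 1, a $J$-tuple drawn from $\mu'$ has this property with probability at least $\zeta^{\Lambda'J}/2$. List the medians of $O(L\zeta^{-\Lambda'J})$ such tuples. ∎

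We will need polynomially many adaptive probes, so we cannot afford to guess a list entry for each.

**Lemma 14.** We can answer $T=(nL)^{O(1)}$ adaptively chosen probes with vectors $v\approx\bar w$, except with negligible probability, if a helper who knows $P$ may overrule $O(L)$ of our choices from the lists.

**Proof.** Fix a probe and its list. For a large constant $K$, consider all sets $E=\{e:v_e>2K^2v'_e\}$ with $v,v'$ in the list. Say that $x$ *accepts* $v$ if, on each such set, $v(E)\le Kw^\nu(x)(E)+t$ and $w^\nu(x)(E)\le Kv(E)+t$. Here $t\lesssim1/\theta$.

Under $\check P$, the quantity $w^P(x)(E)$ is a sum of independent terms in $[0,\kappa]$. By the Chernoff bound, a union bound over the sets, and (1), a sample of $P$ accepts $v^*$ except with negligible probability.

Suppose that one point accepts both $v$ and $v^*$. On $E=\{v>2K^2v^*\}$ we get $v(E)\le v(E)/2+(K+1)t$, so $v(E)=O(t)$. The same holds with the roles exchanged. Hence $v\approx v^*$.

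Maintain an event $\mathcal E$, initially the whole space. Using fresh samples, estimate each candidate's acceptance probability under $\mu(\cdot\mid\mathcal E)$ to within $1/10$, and choose the largest. If no point accepts both this choice and $v^*$, the helper substitutes $v^*$, and we intersect $\mathcal E$ with the event of accepting $v^*$. In that case $v^*$ had acceptance probability at most $3/5$, so $\mu(\mathcal E)$ shrinks by that factor. But $P(\mathcal E)\ge1/2$ throughout, so $\mu(\mathcal E)\ge\zeta/8$. There are therefore $O(L)$ substitutions. ∎

The helper can be replaced by guessing. At each probe, with probability $1/T$, substitute a random list entry. Every helped run is then reproduced with relative probability at least $\exp(-L^{O(1)})$. Runs that exceed the time bound are abandoned.

### 4.5 From a covering model to a good partition

**Theorem 15.** Given $\mu$ and $\nu$ as in Section 4.4, there is an algorithm running in time $\exp(L^{O(1)})$ that outputs an $L^{O(1)}$-good partition for $P$ with probability at least $\exp(-L^{O(1)})$.

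**Proof.** The partition into singletons is $2n$-good. Suppose we hold an $R$-good partition with $R\ge10\kappa\Gamma$. We show how to obtain, with the helper and with probability at least $1/2$, a partition whose cut and loads are $\lesssim1/\theta=R/\Gamma$. For large $C_2$ this halves $R$. Performing $O(\log 2n)$ such rounds, with guesses in place of the helper, proves the theorem.

*Vertex weights.* For a uniformly random set $A$, put $g_i(A)=1_{i\in A}\,I(i;\bar A\mid A\cap[i-1])$. Draw $n^3L$ sets $A$, and ask the probes $(\emptyset,A,\bar A)$. Let $a_i$ be the average of the $i$-th row sums of the answers. Lemma 12 and Hoeffding's inequality give
$$a(b)\lesssim1/\theta\ \text{ for every block},\qquad\sum_{i\in C}\mathbb Eg_i\lesssim a(C)+1/\theta\ \text{ for every set }C.\tag{3}$$

*A convex program.* For a suitable $t\lesssim1/\theta$ with $t\ge1$, let $\mathcal D$ be the set of pseudometrics $d\le1$ on $[n]$ such that
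$$\sum_ja_j(1-d(i,j))\le t\qquad\text{for all }i.$$
Let $d^*$ be zero within blocks and one between blocks. By (3), $d^*\in\mathcal D$. Since $\bar w$ vanishes between blocks, every answer $v$ satisfies $v\cdot d^*\le t$.

Given $d\in\mathcal D$, draw independent standard Gumbel variables $G_z^\pm$ for $z\in[n]$. With $\lambda$ a large multiple of $L$, set
$$f(i)=\max_z\big(G_z^+/\lambda-d(i,z)\big)-\max_z\big(G_z^-/\lambda-d(i,z)\big).$$
Then $|f(i)-f(j)|\le2d(i,j)$.

Start from any $d\in\mathcal D$. Draw $nL$ such functions and ask all their probes from Lemma 11. If some answer has $v\cdot d>2t$, project $d$ onto $\mathcal D\cap\{d':v\cdot d'\le t\}$ and repeat. Since $\|v\|_2=O(n+t)$, each projection reduces $\|d-d^*\|_2^2$ by $\Omega(n^{-2})$. So the process stops after $O(n^4)$ iterations.

When it stops, every probe just asked has $\bar w\cdot d\lesssim t$. Its weight is supported on pairs with $d\ge(\ell_\Pi-\zeta)/2$. By Lemmas 11 and 12(c), all the sampled functions have $\mathcal I(f)\lesssim t$. Except with negligible probability, this bound then holds for all but a $1/n$ fraction of functions $f$. Since $\mathcal I(f)\le2n$ always, $\mathbb E\,\mathcal I(f)\lesssim t$.

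*Rounding.* Draw fresh Gumbel variables $G_z$. Assign each $i$ to the centre $z$ maximising $G_z/\lambda-d(i,z)$, and call the resulting partition $\mathcal P'$.

To bound its cut, take $|\tau|\le1/\lambda$. The variables $\max(G_z^+-\lambda\tau,G_z^-)$ are independent Gumbels with a common shift, so they generate a partition with the law of $\mathcal P'$. Which argument attains each maximum is independent of the maxima. The first does so with probability $1/(1+e^{\lambda\tau})\in[1/4,3/4]$. The set $\{f>\tau\}$ is exactly the union of the cells for which it does. Apply Lemma 2 and average over $\tau$:
$$\mathbb E\,\mathrm{cut}(P,\mathcal P')=O(\lambda)\,\mathbb E\,\mathcal I(f)\lesssim t.$$
By Markov's inequality, the cut is $\lesssim t$ with probability at least $0.9$.

It remains to bound the loads. Except with negligible probability, $\max G_z-\min G_z\le\lambda/2$. Each cell $C$ then lies within distance $1/2$ of its centre, so $a(C)\le2t$. The chain rule gives
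$$I(A\cap C;\bar A\cap C)\le\sum_{i\in C}g_i(A)+I(C;\bar C).$$
Indeed, adding variables outside $C$ to the conditioning lowers $\sum_{i\in A\cap C}H(X_i\mid X_{A\cap C\cap[i-1]})$ by at most $I(C;\bar C)$.

Regularity gives $P_b\le\zeta^{-1}P_{b\cap C}\otimes P_{b\setminus C}$. These two distributions are within distance $3\,\mathrm{dist}(P_b,\mathcal P')$ of each other. Hence $I(C;\bar C)=O(L)\,\mathrm{cut}(P,\mathcal P')$. Now (3) and Lemma 2, applied to $P_C$ and singletons, give $\mathrm{load}(P,C)\lesssim t$. ∎

### 4.6 Proof of Theorem 3

Set $L=C_0\log(2nk/\varepsilon)$. Flip each bit of each sample with probability $\zeta$, and call the resulting law $\mu$. It is again a four-layer SPN.

For the analysis, delete all mixture terms of weight below $\zeta$, at both levels, and renormalise. This gives a mixture $\tilde p$ of regular block mixtures $P$, each with $\mu\ge(\zeta/2)P$. Both $p$ and $\mu$ are within $O(nk\zeta)$ of $\tilde p$ in total variation. Marginals of regular block mixtures are regular.

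We construct distributions $\nu_t$ on the first $t$ variables, which $O(L)$-cover every $P_{[t]}$ down to $\delta_*$. The case $t=0$ is trivial. Given $\nu_t$, proceed as follows.

1. Append a uniform bit to $\nu_t$, and mix the result equally with the uniform distribution. This $O(L)$-covers every $P_{[t+1]}$ down to $\delta_*$.
2. Run Theorem 15 independently $\exp(L^{O(1)})$ times. With high probability, the outputs include an $L^{O(1)}$-good partition for each $P_{[t+1]}$.
3. For each partition, run Theorem 10 on $\mu_{[t+1]}$ with accuracy $\delta_*/10$. Its covering hypothesis holds because $\mu\ge(\zeta/2)P$.
4. Apply Lemma 6 to all the resulting subspaces, obtaining $\nu_{t+1}$.

Lemma 6(b) restores the invariant. Its constant is inherited from $\mu$, not from $\nu_t$. The size of $\nu_{t+1}$ is likewise independent of the size of $\nu_t$. So the total time is $\exp(L^{O(1)})$.

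In the last step use $\gamma=\varepsilon^2/4$, and output $\nu=\nu_n$. By convexity, $\mathcal V$ contains some $\nu'$ with $h(\nu',\tilde p)\le\delta_*$. Put $s=h(\mu,\nu')$. By Cauchy–Schwarz and Lemma 6(a),
$$\|\sqrt{\mu\nu'}-\nu\|_1^2\le\sum\frac{(\sqrt{\mu\nu'}-\nu)^2}{\nu}=\mathbb E_\mu\frac{\nu'}{\nu}-2\sum\sqrt{\mu\nu'}+1\le\gamma+s^2.$$
Also $\|\sqrt{\mu\nu'}-\mu\|_1\le s$. Therefore
$$\|\mu-\nu\|_1\le2s+\sqrt\gamma.\tag{4}$$
Since $s^2=O(nk\zeta)$, we obtain $\mathrm{TV}(p,\nu)\le\varepsilon$. ∎

## 5 Applying the framework

Suppose we are given a directed acyclic graph on the variables, with parent sets of any size. Suppose also that each variable has a nonempty set of permitted values, efficiently computable from its parents. A distribution *satisfies these constraints* if it is Markov with respect to the graph and takes only permitted values.

**Corollary 16.** Let $p$ be a four-layer SPN that satisfies the constraints. Within the time bound of Theorem 3, and with probability at least $0.9$, we can learn a distribution $q$ that satisfies them exactly and has $\mathrm{TV}(p,q)\le\varepsilon$. It can be evaluated and sampled exactly, and its marginals can be computed to within $2\varepsilon$.

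**Proof.** Learn $\nu$ to error $\varepsilon/(2n)$, mixing in a little of the uniform distribution to make it positive. Let $q(x_i\mid x_{\mathrm{pa}(i)})$ be the forced value when only one value is permitted. Otherwise let it be $\nu(x_i\mid x_{\mathrm{pa}(i)})$, which the circuit computes.

The product of these conditionals satisfies the constraints. Coupling the variables in topological order gives
$$\mathrm{TV}(p,q)\le\sum_i\mathbb E_p\,\mathrm{TV}\big(p(\cdot\mid x_{\mathrm{pa}(i)}),\nu(\cdot\mid x_{\mathrm{pa}(i)})\big)\le2n\,\mathrm{TV}(p,\nu).$$
Marginal queries are answered using $\nu$. ∎

This covers each of the three kinds of constraint in [24]. The conditional constraint $\Pr(Y\mid A=0,\mathbf X)=\Pr(Y\mid A=1,\mathbf X)$ is a conditional independence, and an independence constraint is one by definition. Their interventional formula gives
$$\Pr(\mathbf X_{-A}\mid do(A=a))=\Pr(\mathrm{pa}_A)\Pr(\text{rest}\mid a,\mathrm{pa}_A).$$
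So invariance in $a$ says that $A$ is independent of the rest, given its parents. Any one conditional independence is the Markov condition of a suitable graph.

Logical constraints are covered by taking a complete graph and permitting the values that extend to a satisfying assignment. This is efficient for any theory compiled into a sentential decision diagram, such as the valid routes on a map.

## 6 An extension to contaminated data

Until its final step, the proof of Theorem 3 uses nothing about the data except $\mu\ge(\zeta/4)P$. It therefore tolerates arbitrary outliers.

**Corollary 17.** Suppose the samples come from $(1-\eta)p+\eta r$, where $r$ is any distribution and $\eta\le1/2$. The same algorithm achieves $\mathrm{TV}(p,\nu)\le\varepsilon+O(\sqrt\eta)$.

**Proof.** We still have $\mu\ge(\zeta/4)P$ for every $P$, so the induction is unchanged. In (4), now $s^2=O(\eta+nk\zeta)$. ∎

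## 7 Discussion and Conclusions

We have shown that four-layer SPNs can be learnt from samples alone, with no knowledge of their scopes and no conditions on their parameters. The constraints considered in [24] can then be enforced exactly, within the same time bound.

Quasi-polynomial time appears to be necessary. Let $k=2^\ell$ with $\ell^2\le\sqrt n$, and take the uniform distribution on strings with even parity on a hidden set of $\ell^2$ positions. This is a four-layer SPN of fan-in $k$: the root chooses the parities of $\ell$ groups, and each group is a mixture of point masses. The parity lower bound of [5] then shows that statistical query algorithms have complexity $n^{\Omega(\log^2k)}$.

The result has limits. We have not optimised the exponent, and the algorithm is not practical. The output circuit may have negative weights and need not resemble the true graph. The constrained model of Corollary 16 has exact likelihoods but only approximate marginals.

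Most importantly, we do not handle every constant depth. Lemma 12(b) uses the fact that a block contains only one hidden variable, so that it emits only logarithmic edge weight. Whether deeper SPNs of unknown structure are learnable in quasi-polynomial time remains open.
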